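# Output Feedback Motion Planning under Small Bounded Errors: A Sharp Approximation Threshold and the Exact Price of Tracking Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe planners for vision-based robots bound the perception error, choose one trajectory, and certify a tube around it. We determine how much robustness an efficient planner, and a single tube, must give up relative to the best output feedback policy. We consider control-affine systems that have an observer contraction metric and whose disturbance excites every state. The worst-case errors are small and of comparable size, while the obstacles and the horizon are arbitrary. A perception error bound has *contrast* $\chi$ if it lies between a slowly varying function and $\chi$ times that function.

For a fixed system and $\eta>0$, we give a polynomial-time planner that solves every solvable task once the uncertainty is divided by $(1+\eta)\chi$. For every $\chi>1$, achieving any factor below $\chi$ is NP-hard, already for a planar double integrator among static obstacles.

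Suppose further that the task concerns $d$ position coordinates that can be steered without peaking, that the prior is as accurate as one measurement, and that feedback may slightly exceed the limits imposed on the plan. Then one convex tube loses a further factor of at most $2d/(d+1)$. With linear feedback, the factor is the maximal projection constant, which is $4/3$ in the plane and the golden ratio in space. Both factors are best possible for this class of systems.

## 1 Introduction

A robot that localizes from images must plan around the errors of its perception system. Chou, Ozay and Berenson [1] do this by solving an output feedback motion planning problem (OFMP). They bound the error of a learned perception module as a function of the state, propagate the bound through a contracting observer and controller, and search for a trajectory whose tracking tube is collision-free. This avoids full belief-space planning, in which the route itself may depend on what the robot sees.

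The resulting guarantee is one-sided. A returned plan is safe, but a failed search says nothing about other controllers. We therefore ask: *if some policy can perform a task, by what factor must the uncertainty be reduced before an efficient planner, or a single tube, can perform it too?* There are two difficulties.

1. A policy can branch. It can localize first, and then choose a passage that fits its remaining uncertainty.
2. A policy can learn from what it fails to see. If the error bound is small at some states, a measurement can rule out exactly those states and cut a fine pattern into the set of possible positions.

The second effect arises naturally with learned perception, since the Lipschitz bound $\bar\epsilon_2$ of [1] dips around training points. We measure such fine structure by the contrast $\chi$ of the bound, and we find the exact worst-case cost of each effect. The results concern a fixed system and sufficiently small errors. Obstacles may have features of any size, so small errors do not make the tasks easy. Our contributions are:

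- A polynomial-time planner within a factor $(1+\eta)\chi$ of the best policy, for systems with an observer contraction metric and a disturbance that excites every state (Theorem 1).
- A proof that every factor below $\chi$ is NP-hard in this class (Theorem 3).
- A proof that one convex tube loses at most a further $2d/(d+1)$, or the maximal projection constant under linear feedback. This needs non-peaking steering, an accurate prior and a small margin on the state and input limits (Theorem 2).
- Examples showing that both constants are sharp (Theorem 4).

## 2 Related Work

First, our work concerns planners that certify one trajectory. These include funnel libraries [4], the method of [1], and VISION-SLS [2], which optimizes a trajectory together with a linear time-varying output feedback. Like robust perception-based control [3], they give sufficient conditions for safety. In belief-space planning, it is common to plan as if the most likely observation will occur [5]. T-LQG [6] justifies a related separation to first order, for smooth expected costs and small Gaussian noise. These results do not compare a tube with all policies when nonconvex constraints are active at the scale of the noise.

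Our work also relates to the complexity of planning under uncertainty. Compliant motion planning in three dimensions is intractable [7], while navigation with perfect landmarks is polynomial [8]. Our planner is a subset construction [9] on a grid, as in abstraction-based output feedback [10]. Obtaining completeness from a robustness margin is an idea from [11], and filter stability is used to speed up finite POMDP planning in [12]. What we add is a multiplicative guarantee that needs no obstacle clearance, together with a matching hardness threshold. The reduction uses a translation-invariant form of superimposed codes [18].

Finally, the constants for tubes come from optimal recovery. It is classical that zero data are worst up to a factor of two, and that linear recovery is an extension problem [13,14]. The constant $2d/(d+1)$ is Bohnenblust's [15], and the values of the projection constants are from [16,17]. Lemma 3 is an instance of this theory. Our contribution is to show that these constants govern nonlinear planning among arbitrary obstacles.

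## 3 Preliminaries and Problem Statement

We consider systems
$$\dot x=f(x)+Bu+B_ww,\qquad y=h(x)+v, \tag{1}$$
with $x\in\mathbb R^{n_x}$ and inputs in a compact convex set $\mathcal U\subset\mathbb R^{n_u}$. In [1], $y$ is the output of the perception module and $h(x)=C_rx$. We fix a compact trusted domain $D$ and a compact neighborhood $D^+$ of it. The maps $f,h$ are smooth. After modifying them outside $D^+$, we may assume that their first two derivatives are bounded.

**Definitions.** Let $A(x)=\partial f/\partial x$ and $C(x)=\partial h/\partial x$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The symbol $\|\cdot\|$ denotes arbitrary fixed norms on initial errors, disturbances and measurement errors. A *nominal arc* is a solution of (1) with $w=0$ and measurable $u(t)\in\mathcal U$.

### 3.1 Problem statement

We are given $r,\bar w>0$ and a perception error bound $\epsilon(x)$. A trajectory of (1) has *level* $\lambda$ if $w,v$ are measurable and, for all $t$,
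$$\|x(0)-x_I\|\le\lambda r,\qquad \|w(t)\|\le\lambda\bar w,\qquad \|v(t)\|\le\lambda\epsilon(x(t)).$$
Nothing else is known about the errors.

A *policy* chooses its own sampling period and its own finite deadline. At each sampling instant it sees the whole record of $y$ so far. It then commits to a measurable $\mathcal U$-valued input for the next period, and may schedule a stop within that period. It must stop by the deadline. Its memory and computation are unrestricted. A closed-loop trajectory is a *run*. The *noise-free run* has $x(0)=x_I$, $w=0$ and $v=0$.

A *task* consists of a safe set $\mathcal X_{\rm safe}\subseteq D$, a start $x_I\in\mathcal X_{\rm safe}$ and a goal $\mathcal G$. A policy *solves the task at level $\lambda$* if every run of level $\lambda$ stays in $\mathcal X_{\rm safe}$ and stops in $\mathcal G$.

Let $P$ select $d$ position coordinates. A *workspace task* has
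$$\mathcal X_{\rm safe}=\{x\in D:Px\in F\},\qquad \mathcal G=\{x:Px\in G\},$$
for arbitrary sets $F,G\subseteq\mathbb R^d$.

The bounds are *$(\kappa,\sigma)$-regular with contrast $\chi$* if we are given a $\kappa\sigma$-Lipschitz function $\epsilon_0$ such that, for all $x$,
$$r,\ \bar w,\ \epsilon_0(x)\in[\sigma/\kappa,\sigma],\qquad \epsilon_0(x)\le\epsilon(x)\le\chi\epsilon_0(x). \tag{2}$$
Thus $\sigma$ is the size of the errors, and $\epsilon_0$ describes the large regions of good and poor perception. The ratio $\epsilon/\epsilon_0$ may oscillate arbitrarily in $[1,\chi]$.

### 3.2 Contraction and steering assumptions

The first assumption is the observer contraction metric (OCM) condition of [1,20].

**(A1)** There are a smooth positive definite $W(x)$ and constants $\lambda_e,\rho_e>0$ such that, on $D^+\times\mathcal U$,
$$\partial_{f+Bu}W+WA+A^\top W-\rho_eC^\top C\preceq-2\lambda_eW.$$

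The second says that the disturbance excites every state.

**(A2)** There are $\tau_1,M_1>0$ such that, along every nominal arc of duration $\tau_1$ in $D^+$, the system $\dot\delta=A\delta+B_w\mu$ can be steered from any $\xi$ to $0$ with $|\mu|\le M_1|\xi|$.

The third is needed only for tubes. It says that position errors can be removed quickly without peaking.

**(A3)** For every $\gamma>0$ there are $\tau\in(0,\gamma]$ and $M_\gamma$ with the following property. Along every nominal arc of duration $\tau$ in $D^+$, an input $\mu$ that is linear in $\xi$ steers $\dot\delta=A\delta+B\mu$ from $\xi$ to $0$. It satisfies $|\mu|\le M_\gamma|\xi|$, and $P\delta$ stays within $\gamma|\xi|$ of the segment $[0,P\xi]$.

App. B verifies (A2) and (A3) for the car, the planar quadrotor and the 14D arm of [1], when speed and total thrust are bounded away from zero.

### 3.3 Two constants from convex geometry

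Let $J_d=2d/(d+1)$. We use the Minkowski–Radon inequality [19]: if $S\subset\mathbb R^d$ is compact and convex, with centroid $c$ in its affine hull, then $c-(z-c)/d\in S$ for every $z\in S$. Hence
$$S-c\subseteq\tfrac d{d+1}(S-S). \tag{3}$$

The *maximal projection constant* $\Lambda_d$ is the supremum, over normed spaces $X$ and $d$-dimensional subspaces $Y$, of the least norm of a projection of $X$ onto $Y$. The supremum is unchanged if $X$ ranges over the spaces $\ell_\infty^N$. It is known that $\Lambda_2=4/3$, $\Lambda_3=(1+\sqrt5)/2$ and $\Lambda_d\le\sqrt d$ [16,17].

## 4 Method

We first show that approximate runs can be replaced by true ones (Sec. 4.1). This lets us reduce belief-space planning to a small finite game (Sec. 4.2), and then to a single tube (Sec. 4.3). All proofs are in App. A.

Fix $\kappa\ge1$ and $\eta\in(0,1]$, and set $\theta=1/(1+\eta)$. We choose a small $\beta$, then $\tau\le\gamma$ much smaller than $\beta$, and $\sigma$ last. Time is divided into blocks starting at $t_j=j\tau$. Constants in $O(\cdot)$ depend only on the system, $\kappa$ and $\eta$, and are uniform in these later choices. Constants in $O_\tau(\cdot)$ may also depend on $\tau$ and $M_\gamma$. No constant depends on the task or the horizon.

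### 4.1 Relating approximate and true runs

**Lemma 1 (Shadowing).** *Assume (A2) and (2). There is $b>0$ such that the following holds for small $\sigma$. Let $u:[0,t]\to\mathcal U$ and $y$ be measurable. Let $\bar x$ be absolutely continuous and stay within $\sqrt\sigma$ of $D$. Suppose that, for some measurable $w$ with $\|w\|\le\theta\bar w$,*
$$\begin{aligned}
\|\bar x(0)-x_I\|&\le\theta r+b\sigma,\\
|\dot{\bar x}-f(\bar x)-Bu-B_ww|&\le b\sigma\quad\text{a.e.},\\
\|y-h(\bar x)\|&\le\theta\epsilon_0(\bar x)+b\sigma .
\end{aligned} \tag{4}$$
*Then every point within $b\sigma$ of $\bar x(t)$ is the endpoint of a level-1 trajectory with input $u$ and record $y$.*

The endpoint is reached exactly, which is why we need no assumption on the obstacles. The next lemma keeps the set of possible states small.

**Lemma 2 (Contraction over a block).** *Assume (A1), and let $V(x,\xi)=\xi^\top W(x)\xi$. Suppose that $x,x'\in D^+$, $\bar u\in\mathcal U$, and*
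$$x'=x+\tau(f(x)+B\bar u)+O(\tau^2),\quad \xi'=(I+\tau A(x))\xi+O(\tau\sigma),\quad C(x)\xi=O(\sigma).$$
*Then $V(x',\xi')\le(1-\lambda_e\tau)V(x,\xi)+O(\tau\sigma^2)$. In particular, for any large enough constant $M$, independent of $\tau$, the bound $V\le M\sigma^2$ is preserved.*

### 4.2 Solving the belief-space problem

Let $\nu=\tau/\lceil\sigma^{-2}\rceil$, and let $\hat{\mathcal U}\subset\mathcal U$ be a $\nu$-net of size $O(\nu^{-n_u})$. Fix a cubic lattice of states with covering radius $\tau\beta\sigma/4$. Fix a cubic lattice of measurements with covering radius $\beta\sigma/2$ in $\|\cdot\|$. A lattice state $p$ *agrees with* a lattice measurement $\hat y$ if
$$\|h(p)-\hat y\|\le\theta\epsilon_0(p)+\beta\sigma.$$

For a finite set $H$ of lattice states, let $x_H$ be its lexicographically first point. A node $(H,x,k)$ stores the possible states at the start of a block, a reference state and a step count. It represents the set
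$$E=x+(H-x_H)+\beta\sigma\mathbb B.$$

**Algorithm 1.** Build the reachable part of the following game, in which nature must keep $H$ nonempty.

1. Nature picks $\hat y$. Let $H$ consist of the lattice states that agree with $\hat y$ and lie within $\tau\beta\sigma$ of $\{x:\|x-x_I\|\le\theta r\}$. Play starts at $(H,x_H,0)$.
2. Suppose $k\nu<\tau$. The robot loses if $E\not\subseteq\mathcal X_{\rm safe}$. Otherwise it wins if $E\subseteq\mathcal G$. Otherwise it picks $\hat u\in\hat{\mathcal U}$, replaces $x$ by $x+\nu(f(x)+B\hat u)$ rounded to $\nu^2\mathbb Z^{n_x}$, and increments $k$.
3. Suppose $k\nu=\tau$. Nature picks $\hat y$, and play moves to $(H',x_{H'},0)$. Here $H'$ consists of the lattice states that agree with $\hat y$ and lie within $\tau\beta\sigma$ of
$$\{x+(I+\tau A(x_H))(p-x_H)+\tau B_ww:\ p\in H,\ \|w\|\le\theta\bar w\}. \tag{5}$$

The robot loses infinite plays. Solve this reachability game by backward induction, and return a winning strategy if one exists.

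We count as one operation a real arithmetic step, an evaluation of the model or of $\epsilon_0$, a fixed-size convex distance computation, or a test of whether a ball lies in $\mathcal X_{\rm safe}$ or $\mathcal G$.

**Theorem 1 (Planning within the contrast).** *Fix a system satisfying (A1) and (A2), and fix $\kappa,\eta$. There are $\sigma_0,c>0$ such that the following holds for every task and all $(\kappa,\sigma)$-regular bounds with contrast $\chi$ and $\sigma\le\sigma_0$. Algorithm 1 uses at most $c\,\sigma^{-O(n_x+n_u)}$ operations. It either returns a policy that solves the task at level $1/((1+\eta)\chi)$, or correctly reports that no policy solves it at level $1$.*

A subset construction is usually exponential in the size of the grid. Here contraction confines $H$ to a ball of radius $O(\sigma)$, and shadowing permits a lattice spacing proportional to $\sigma$. So $H$ takes only a bounded number of shapes.

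### 4.3 Solving the problem with one tube

Let $(x^*,u^*)$ be a nominal arc in $D$ on $[0,T]$, starting at $x_I$. Extend it to the end of the block containing $T$. Write
$$x_j=x^*(t_j),\quad A_j=I+\tau A(x_j),\quad C_j=C(x_j),\quad \epsilon_j^*=\epsilon_0(x_j).$$
Consider the linear error model
$$g_{i+1}=A_ig_i+n_i,\qquad m_i=C_ig_i+v_i. \tag{6}$$
Let $\mathcal W_j$ be the symmetric convex body of sequences $\omega=(g_0,n_0,\dots,n_{j-1},v_1,\dots,v_j)$ with
$$\|g_0\|\le r,\qquad n_i\in\tau B_w\{w:\|w\|\le\bar w\}+\tau\beta\sigma\mathbb B,\qquad \|v_i\|\le\epsilon_i^*+\beta\sigma.$$
The errors that can go unnoticed along the plan form the symmetric convex body
$$Q_j=\{g_j:\ \omega\in\mathcal W_j,\ m_1=\dots=m_j=0\}.$$
We define the tube by
$$\Omega(t)=P\big(x^*(t)+\theta Q_j+\beta\sigma\mathbb B\big),\qquad t_j\le t<t_{j+1}. \tag{7}$$
Its cross-sections are convex, and it depends only on the plan and the error bounds.

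**Lemma 3 (Recovery).** *Assume (A1) and (2). Then $Q_j\subseteq O(\sigma)\mathbb B$. There is a map $\Psi_j$ such that, for every $\omega\in\mathcal W_j$, the error $e=g_j-\Psi_j(m_1,\dots,m_j)$ satisfies $e=O(\sigma)$ and $Pe\in J_dPQ_j$. With $\Lambda_d$ in place of $J_d$, the map can be taken linear.*

**Theorem 2 (One tube suffices).** *Fix a system satisfying (A1)–(A3), and fix $\kappa,\eta$. There are $\sigma_0,c>0$ with the following property. Let the bounds be $(\kappa,\sigma)$-regular with contrast $\chi$ and $\sigma\le\sigma_0$. Suppose that the prior is as accurate as one measurement:*
$$\|C(x_I)\xi\|\le\epsilon_0(x_I)\quad\text{whenever }\|\xi\|\le r. \tag{8}$$

1. *If a policy solves a workspace task at level $1$, then the tube around its noise-free run satisfies $\Omega(t)\subseteq F$ on $[0,T]$ and $\Omega(T)\subseteq G$.*
2. *Every plan has an output feedback controller that keeps $Px(t)\in\Omega(t)$ on $[0,T]$ at level $1/((1+\eta)\chi J_d)$. A linear time-varying feedback around the plan does so at level $1/((1+\eta)\chi\Lambda_d)$.*

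*Both controllers satisfy $|x-x^*|+|u-u^*|\le c\sigma$. They may leave $D\times\mathcal U$ by this amount.*

The same tube therefore gives a necessary condition at one level and a sufficient condition at another. For a planar robot with $\chi=1$, the two levels differ by a factor $\frac43(1+\eta)$, even with linear feedback.

## 5 Results

We now show, on two simple robots, that each factor in Sec. 4 is optimal.

**Planar double integrator.** Let $\ddot z=u+w$ and $y=z+v$, with $z\in\mathbb R^2$, $|u|\le1$, Euclidean norms and $D=[-4,4]^4$. This linear system is observable, so it has a constant OCM. It satisfies (A2) and (A3) by App. B.

**Theorem 3 (The contrast cannot be beaten).** *Fix rationals $1\le K<\chi$ and $\sigma_0>0$, and let $\kappa=\lceil128\chi\rceil$. For this robot, it is NP-hard to distinguish workspace tasks that are solvable at level $1$ from those that are not solvable at level $1/K$. This holds for $(\kappa,\sigma)$-regular bounds with contrast $\chi$, where $\sigma\le\sigma_0$ and $1/\sigma$ is polynomial in the input size.*

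On these instances, Algorithm 1 runs in polynomial time in the bit model. Hence, unless P = NP, the approximation threshold for our class is exactly $\chi$.

In the reduction, the robot drives through fine gratings of accurate perception. Each grating cuts a periodic pattern out of the set of possible positions, and the robot can later pass a fence of posts with the same period. The set of possible positions thus stores a truth assignment.

**Point robot with several sensors.** Let $\dot x=u+w$ in $\mathbb R^d$, with $|u|\le1$ and $P=I$. Let $y=Cx+v$ for an injective matrix $C$, with $v$ bounded in the maximum norm. The other norms are Euclidean. Assumptions (A1)–(A3) hold.

A *tube controller* is a policy with a fixed stopping time whose possible final positions all lie in one convex subset of $G$. We allow it inputs of norm up to $2$. It is *linear* if its input is an affine function of the record.

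**Theorem 4 (The tube constants are sharp).** *For every $d$ and every $K<J_d$, there are such a robot and a $\kappa$ with the following property. For every small $\sigma$, some workspace task with $(\kappa,\sigma)$-regular bounds of contrast $1$, satisfying (8), is solvable at level $1$ but has no tube controller at level $1/K$. The same holds for linear tube controllers and every $K<\Lambda_d$.*

## 6 Discussion and Conclusion

Under our assumptions, belief-space planning has two separate advantages over tube planning. Branching is worth at most $2d/(d+1)$, and a polynomial-time planner can recover it. Fine structure in the perception error bound is worth up to $\chi$, and in the worst case no polynomial-time planner recovers any fixed part of it unless P = NP.

The results have several limitations. We do not compute $\sigma_0$, and our bound on the constant $c$ in Theorem 1 is exponential in a power of $1/\eta$. Algorithm 1 is therefore not proposed as a practical planner. The constants of Theorem 4 are worst cases over systems and norms, and a particular robot may lose less. We prove that $\chi$ and the tube constants are sharp separately, and make no claim about their product. Finally, we take the error bound as given. A robot that knew more about the error, such as that it repeats at repeated states, might do better.

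# Appendix

## A Proofs

### A.1 Proof of Lemma 1

We construct $x=\bar x+e$ backward from the desired endpoint, using a disturbance $w+\mu$. Let
$$c_1=\max\{1,\ 2\tau_1\exp(\tau_1\sup|A|)\}.$$
Suppose that $s\ge\tau_1$ and $|e(s)|\le c_1b\sigma$. The latter holds at $s=t$.

Consider the nominal arc on $[s-\tau_1,s]$ with input $u$ that ends at $\bar x(s)$. It stays within $O(\sigma)$ of $\bar x$, so it lies in $D^+$. Let $\Phi$ be the transition matrix of its linearization. Apply (A2) to $\xi=-\Phi^{-1}e(s)$. This gives $\mu=O(b\sigma)$ that steers the linearization from $0$ to $e(s)$, along a path $e_{\rm lin}$.

Solve (1) backward on this interval with disturbance $w+\mu$. Gronwall's inequality gives $e=O(b\sigma)$. The difference $e-e_{\rm lin}$ vanishes at $s$ and solves the linearized equation with forcing at most $b\sigma+O(\sigma^2)\le2b\sigma$. Since $e_{\rm lin}(s-\tau_1)=0$, we get $|e(s-\tau_1)|\le c_1b\sigma$, and the step can be repeated. On the remaining interval, of length less than $\tau_1$, take $\mu=0$.

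Thus $|e|+|\mu|=O(b\sigma)$ on $[0,t]$, with a constant independent of $b$ and $t$. The initial error, the disturbance and $v=y-h(x)$ exceed $\theta r$, $\theta\bar w$ and $\theta\epsilon_0(x)$ by at most $O(b\sigma)$. Choose $b$ so that this excess is at most $(1-\theta)\sigma/\kappa$. By (2), the trajectory has level $1$. ∎

### A.2 Proof of Lemma 2

Taylor expansion gives
$$V(x',\xi')=V(x,\xi)+\tau\xi^\top(\partial_{f+B\bar u}W+WA+A^\top W)\xi+O(\tau^2|\xi|^2+\tau\sigma|\xi|+\tau^2\sigma^2).$$
By (A1), the middle term is at most $-2\lambda_e\tau V+O(\tau\sigma^2)$. The metric is uniformly positive definite on $D^+$. So for small $\tau$, Young's inequality bounds the last term by $\lambda_e\tau V+O(\tau\sigma^2)$. ∎

### A.3 Proof of Theorem 1

**Size of the game.** We show by induction that $V(x_H,p-\tilde p)\le M\sigma^2$ for all $p,\tilde p$ in a reachable set $H$. This holds initially.

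Two points of $H'$ have predecessors $p,\tilde p\in H$. By (5), their difference is $(I+\tau A(x_H))(p-\tilde p)+O(\tau\sigma)$. The predecessors agree with the same measurement, so $C(x_H)(p-\tilde p)=O(\sigma)$. Also,
$$x_{H'}=x_H+\tau(f(x_H)+B\bar u)+O(\tau^2),$$
where $\bar u\in\mathcal U$ is the mean input over the block. In the last two estimates, the terms that depend on $M$ have order $\sigma^2$ and $\sigma$ respectively, so they are absorbed for small $\sigma$. The safety test gives $x_H\in D$, and hence $x_{H'}\in D^+$. Lemma 2 closes the induction.

It follows that $H-x_H$ is a subset of a fixed set of $O((\tau\beta)^{-n_x})$ lattice points. So the number of shapes is bounded independently of $\sigma$, as is the number of moves available to nature. The numbers of choices for $x_H$, $x$, $k$ and $\hat u$ are polynomial in $1/\sigma$. A reachability game is solved in time linear in its number of edges.

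**A winning strategy gives a safe policy.** Play the strategy, rounding $y(t_j)$ to obtain nature's move, and stop upon winning. At level $\theta/\chi$ we have $\|v\|\le\theta\epsilon_0(x)$. We claim that a lattice point $p_j$ nearest to $x(t_j)$ always belongs to the current set $H$.

The point $p_j$ agrees with the rounded measurement, because the two roundings contribute at most $\beta\sigma/2+O(\tau\beta\sigma)$. This proves the claim for $j=0$.

Over a block, the reference $x$ is within $O(\nu)=O(\sigma^2)$ of the nominal arc from $x_H$. At the end of the block,
$$x(t_{j+1})=x+(I+\tau A(x_H))(x(t_j)-x_H)+\tau B_ww_j+O(\tau^2\sigma+\sigma^2),$$
where $w_j$ is the mean disturbance. Replacing $x(t_j)$ and $x(t_{j+1})$ by $p_j$ and $p_{j+1}$ costs at most $\frac34\tau\beta\sigma$. The remainder is at most $\frac14\tau\beta\sigma$ by our choice of parameters. So $p_{j+1}\in H'$.

During each step, the true state is within $O(\tau\sigma)\le\beta\sigma$ of $x+(p_j-x_H)$, so it lies in $E$. The run is therefore safe and stops in $\mathcal G$. The number of nodes bounds its duration.

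**A successful policy gives a winning strategy.** Let $\pi$ solve the task at level $1$. The robot plays by simulating $\pi$. In block $j$, let $x_j^*(\cdot)$ be the nominal arc from $x_{H_j}$ under the input of $\pi$, and feed $\pi$ the record
$$y(s)=\hat y_j+h(x_j^*(s))-h(x_{H_j}).$$
This is well defined because $\pi$ commits to its inputs in advance. In each step, the robot picks $\hat u$ within $\nu$ of the mean input of $\pi$. The reference then stays within $O(\sigma^2)$ of $x_j^*$.

Consider a node at time $t$ in block $j$, such that all earlier nodes were safe and $\pi$ has not stopped before $t$. Given $p_j\in H_j$, trace predecessors $p_i\in H_i$ and disturbances $w_i$ back through (5). Put $\xi_i=p_i-x_{H_i}$. On block $i<j$, define $\bar x=x_i^*+g$, where $g$ interpolates linearly from $\xi_i$ to $p_{i+1}-x_i^*(t_{i+1})$. On block $j$, interpolate toward $(I+\tau A(x_{H_j}))\xi_j$ and set $w_j=0$.

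The path $\bar x$ is continuous and stays within $O(\sigma)$ of $D$. On block $i$,
$$\begin{aligned}
\dot g&=A(x_{H_i})\xi_i+B_ww_i+O(\beta\sigma),\\
f(\bar x)-f(x_i^*)&=A(x_{H_i})\xi_i+O(\tau\sigma),\\
y-h(\bar x)&=\hat y_i-h(p_i)+O(\tau\sigma),\\
\epsilon_0(\bar x)&=\epsilon_0(p_i)+O(\tau\sigma).
\end{aligned}$$
Thus (4) holds for small $\beta$.

Every point of $E$ lies within $O(\beta\sigma)$ of $\bar x(t)$ for some choice of $p_j$. By Lemma 1, it is the state at time $t$ of a level-1 run of $\pi$. Hence $E\subseteq\mathcal X_{\rm safe}$.

The policy stops at some time $T$ by its deadline. Take the node with $t\le T<t+\nu$, and apply the same argument with $\bar x$ continued to $T$. It gives $E\subseteq\mathcal G$, so the robot wins. ∎

### A.4 Proof of Lemma 3

If $m_1=\dots=m_j=0$, then $C_ig_i=O(\sigma)$ and $n_i=O(\tau\sigma)$ throughout. Lemma 2 gives $Q_j\subseteq O(\sigma)\mathbb B$.

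Given attainable data $m=(m_1,\dots,m_j)$, let $X$ be the set of values of $g_j$ over all $\omega\in\mathcal W_j$ that produce $m$. It is compact and convex. Half the difference of two such sequences lies in $\mathcal W_j$ and produces zero data, so $X-X\subseteq2Q_j$. Choose $\Psi_j(m)\in X$ whose projection is the centroid of $PX$. Then $e\in2Q_j$, and (3) gives $Pe\in J_dPQ_j$.

For the linear map, use the norms with unit balls $\mathcal W_j$ and $PQ_j$. On the subspace $\{m=0\}$, the map $\omega\mapsto Pg_j$ has norm at most $1$. It extends to all $\omega$ with norm at most $\Lambda_d$: embed the target isometrically in $\ell_\infty$, extend each coordinate by Hahn–Banach, and project back.

Each remaining coordinate of $g_j$ has norm $O(\sigma)$ on that subspace, and extends with the same norm. Together, these extensions define a linear map $e(\omega)$ with the required bounds. The map $g_j-e$ vanishes on $\{m=0\}$, so it is a linear function $\Psi_j$ of $m$. ∎

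### A.5 Proof of Theorem 2

**Part 1.** Fix $t\le T$ in block $j$, and a point $g_j\in Q_j$ with its sequence $\omega$. Set $g_{j+1}=A_jg_j$, and interpolate the $g_i$ linearly to obtain $g(\cdot)$. Let $\bar x=x^*+\theta g$ and $y=h(x^*)$.

On block $i$ we have $\dot g=A(x^*)g+B_ww_i+O(\beta\sigma)$, with $\|w_i\|\le\bar w$. We also have $\|C_ig_i\|\le\epsilon_i^*+\beta\sigma$, using (8) when $i=0$. Hence (4) holds with input $u^*$ and disturbance $\theta w_i$.

By Lemma 1, every point of $x^*(t)+\theta g_j+\beta\sigma\mathbb B$ is reached by a level-1 trajectory with the same input and record as the noise-free run. That trajectory is also a run of the policy, so the point is safe. If $t=T$, the policy stops there, so the point is in the goal.

**Part 2.** Let $K_d$ be $J_d$ or $\Lambda_d$, and put $\lambda'=\theta/K_d$. At level $\lambda'/\chi$, the three errors are bounded by $\lambda'r$, $\lambda'\bar w$ and $\lambda'\epsilon_0(x)$.

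Starting from $c_0=0$, the controller computes at time $t_j$
$$\begin{aligned}
m_j&=y(t_j)-h(x_j)-C_jc_j,\\
\xi_j&=c_j+\lambda'\Psi_j(m_1/\lambda',\dots,m_j/\lambda'),\\
c_{j+1}&=A_j(c_j-\xi_j).
\end{aligned}$$
On block $j$ it applies $u^*+\mu$, where $\mu$ is the input of (A3) for $\xi_j$. This feedback is linear when the maps $\Psi_j$ are.

Write $\delta=x-x^*$, $\delta_j=\delta(t_j)$ and $e_j=\delta_j-\xi_j$. Then $g_j=\delta_j-c_j$ satisfies (6) with
$$n_j=\delta_{j+1}-A_je_j,\qquad v_j=y(t_j)-h(x_j)-C_j\delta_j.$$
We show by induction that the resulting sequence lies in $\lambda'\mathcal W_j$ and that $\delta_j=O(\sigma)$. Both statements hold at $j=0$. Given them at $j$, Lemma 3 yields
$$e_j=O(\sigma),\qquad Pe_j\in\theta PQ_j, \tag{9}$$
so $\xi_j=O(\sigma)$.

On block $j$, linearization gives $\delta=\delta^a+\delta^b+O_\tau(\sigma^2)$. Here $\delta^a$ is the path of (A3) from $\xi_j$ to $0$, and $\delta^b=e_j+O(\tau\sigma)$ is the linear response to $e_j$ and $w$. Therefore
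$$n_j=\tau B_ww_j+O(\tau^2\sigma)+O_\tau(\sigma^2),$$
where $w_j$ is the mean disturbance. The remainder is at most $\lambda'\tau\beta\sigma$.

It follows that $\delta_{j+1}=e_j+O(\tau\sigma)$. This is $O(\sigma)$, with a constant that comes from Lemma 3 and does not grow with $j$. Finally,
$$\|v_{j+1}\|\le\lambda'\epsilon_{j+1}^*+O(\sigma^2)\le\lambda'(\epsilon_{j+1}^*+\beta\sigma).$$
This closes the induction, and it also shows $|\delta|+|\mu|=O_\tau(\sigma)$.

Next we show
$$Q_{j-1}\subseteq Q_j+O(\tau\sigma)\mathbb B. \tag{10}$$
For $\xi\in Q_{j-1}$ we have $\|C_{j-1}\xi\|\le\epsilon_{j-1}^*+\beta\sigma$, again using (8) when $j=1$. Since $\epsilon_0$ is $\kappa\sigma$-Lipschitz,
$$\|C_jA_{j-1}\xi\|\le\epsilon_j^*+\beta\sigma+O(\tau\sigma).$$
As $\epsilon_j^*\ge\sigma/\kappa$, shrinking $A_{j-1}\xi$ by a factor $1-O(\tau)$ places it in $Q_j$. This proves (10).

By (9), (10) and $\delta_j=e_{j-1}+O(\tau\sigma)$, the point $P\delta_j$ is within $O(\tau\sigma)$ of $\theta PQ_j$. For $j=0$ this holds because $\delta_0\in\lambda'Q_0$. By (A3), at each time in block $j$ there is $\alpha\in[0,1]$ such that
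$$P\delta(t)=\alpha P\xi_j+Pe_j+O(\gamma\sigma)=\alpha P\delta_j+(1-\alpha)Pe_j+O(\gamma\sigma).$$
By convexity, this is within $O(\gamma\sigma)\le\beta\sigma$ of $\theta PQ_j$. Hence $Px(t)\in\Omega(t)$. ∎

### A.6 Proof of Theorem 3

We reduce from 3-SAT. Let the formula have $n$ variables and $N-n$ clauses. Give each literal $\ell$ its own prime $q_\ell$ among the first $2n$ primes above $n$. The largest of them, $q$, is polynomial in $n$.

Fix an integer $L\ge3$ with $1+3/L\le\chi/K$, and set
$$a=\sigma/\kappa,\quad \Pi=a/L,\quad \Gamma=2a+4\Pi,\quad \rho=\frac{\Pi}{5q^2},\quad \Delta=20\sqrt\sigma.$$
Note that $\Gamma$ is a multiple of $\Pi$. Choose an integer $1/\sqrt\sigma$, of polynomial size, such that $\sigma\le\sigma_0$ and
$$80(N+1)\sigma^{3/2}\le\rho. \tag{11}$$
Take $r=\epsilon_0=a$ and $\bar w=\sigma$. The nominal start is $z=(0,0)$, $\dot z=(2,0)$. The robot must stay in the corridor $|z_2|\le30\sigma$ and stop in $z_1\ge5/4$.

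**Gates.** For $1\le i\le N$, gate $i$ is the line $z_1=1+2i\Delta$. By (11), all gates lie before the goal. A gate is blocked except in two or three *lanes* of half-width $5\sigma$, centered at heights chosen from $\{-20\sigma,0,20\sigma\}$.

- Gates $1,\dots,n$ correspond to variables and have one lane per literal. In the lane of $\ell$, a point is *lit* if its abscissa is within $\sigma$ of the gate and its height is within $\rho$ of $(\Pi/q_\ell)\mathbb Z$.
- The other gates correspond to clauses and have one lane per literal of the clause. The lane of $\ell$ contains point obstacles at the heights $j\Gamma+k\Pi/q_\ell$, for $j\in\mathbb Z$ and $0\le k<q_\ell$. We call the $q_\ell$ heights with a common $j$ a *fence*.

Set $\epsilon=a$ at lit points and $\epsilon=\chi a$ elsewhere. The instance has polynomial size and satisfies (2).

**A satisfiable formula gives a policy at level $1$.** Fix a satisfying assignment. The policy has period $\sqrt\sigma$, keeps $u_1=0$, and stops at time $3/4$. Write $z(t)=(2t,s(t))+e(t)$, where $s$ is the commanded vertical displacement. In every run, $|e|\le\sigma$ and $|\dot e|\le2\sigma$. In particular, the run stops in the goal.

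Let $T_i=1/2+i\Delta$. The policy holds $s$ at a constant $s_i$ while $|t-T_i|\le2\sqrt\sigma$, which includes the true crossing time of gate $i$. We will have $|s_i|\le21\sigma$. The remaining time $16\sqrt\sigma$ between gates then suffices to move from rest to rest. By (11), $e$ changes by at most $\rho/2$ while the robot passes all the gates.

At variable gate $i$, let $s_i$ be the center of the lane of the true literal $\ell$, and record $y_2(T_i)$. At time $T_i$ the robot is in that lane and within $\sigma$ of the gate. According to whether it is lit or not,
$$|z_2(T_i)-y_2(T_i)|\le a\qquad\text{or}\qquad \operatorname{dist}\big(z_2(T_i),(\Pi/q_\ell)\mathbb Z\big)>\rho. \tag{12}$$

At clause gate $c$, pick a true literal $\ell$, belonging to variable $i$. The intervals $(j\Gamma+\Pi,(j+1)\Gamma)$ contain no posts and have half-length $a+\frac32\Pi$. Choose $s_c\in s_i+\Pi\mathbb Z$ within $\Gamma\le\sigma$ of the center of the lane of $\ell$, so that $y_2(T_i)+s_c-s_i$ is within $\Pi/2$ of the midpoint of such an interval.

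The robot crosses gate $c$ in this lane, at a height within $\rho/2$ of $z_2(T_i)+s_c-s_i$. In the first case of (12), it passes between two fences. In the second, it stays more than $\rho/2$ from $(\Pi/q_\ell)\mathbb Z$, and so misses every post. The policy does not need to know which case holds.

**An unsatisfiable formula admits no policy at level $1/K$.** Suppose that a policy succeeds, and let $z^*$ be its noise-free run. For $t\le1$ we have $1\le\dot z_1^*\le3$, and the run passes all gates before time $1$.

We also have $\dot z_2^*(0)=0$, $|\ddot z_2^*|\le1$ and $|z_2^*|\le30\sigma$. These imply $|\dot z_2^*|\le\sqrt{120\sigma}$. So while the run is within $\sigma$ of a gate, its height differs from its crossing height by at most $11\sigma^{3/2}\le\rho$.

For each $|o|\le a+3\Pi$, define a *copy* of the run by
$$z^o(t)=z^*(t)+(0,o\,\psi(t)).$$
Here $\psi$ rises monotonically from rest at $0$ to rest at $1$ during $[0,1/4]$, with $|\ddot\psi|\le64$, and then stays constant. The shift is complete before the first gate.

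The copy has the same input as $z^*$, and a disturbance of norm at most $128a\le\sigma/K$. Moreover, $|o|\le\chi a/K$. So as long as the copy is unlit, it can produce the record $y=z^*$, and it is then a run of the policy at level $1/K$.

The lanes that $z^*$ uses at the variable gates define an assignment. Some clause is false under it, and $z^*$ crosses that clause's gate in the lane of a false literal $\ell$. The copies cross this gate over an interval of length $2a+6\Pi\ge\Gamma+\Pi$, which contains a whole fence. Each of its $q_\ell$ heights is an obstacle, being either a post or in the blocked part of the gate. Consider the $q_\ell$ copies that hit these heights.

At a variable gate, these copies can meet only the lit points in the lane used by $z^*$. That lane's literal $\ell'$ is true, so $q_{\ell'}\ne q_\ell$. A copy that is lit there has crossing height within $2\rho$ of $(\Pi/q_{\ell'})\mathbb Z$. If two copies were lit, their offsets would differ by some $k\Pi/q_\ell$, with $0<|k|<q_\ell$, lying within $4\rho$ of that lattice. This is impossible, because
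$$\operatorname{dist}\Big(\frac{k\Pi}{q_\ell},\frac{\Pi}{q_{\ell'}}\mathbb Z\Big)\ge\frac{\Pi}{q_\ell q_{\ell'}}\ge5\rho.$$

So each of the $n$ variable gates lights at most one of the $q_\ell>n$ copies. Some copy is never lit. It is a run of the policy that hits an obstacle, a contradiction. ∎

### A.7 Proof of Theorem 4

Fix an injective $C\in\mathbb R^{N\times d}$, a small $\eta>0$ and a distance $R\ge5$. Let $\epsilon=\bar w=\sigma$ and $r=\sigma/\kappa$, with $\kappa$ large enough for (8). Take $x_I=0$, $F=\mathbb R^d$ and $D=(R+1)\mathbb B$.

For each $c$ in an $\eta\sigma$-net of $[-\sigma,\sigma]^N$, define the *pocket*
$$S_c=\{x:\|Cx-c\|_\infty\le(1+2\eta)\sigma\}.$$
The number of pockets does not depend on $\sigma$. Let $G$ be a union of disjoint translates $o_c+S_c$, all within $O(\sigma)$ of one point at distance $R$ from the start.

**A branching policy succeeds at level $1$.** Drive to that point in open loop and read $y$. Choose $\hat x$ with $\|y-C\hat x\|_\infty\le\sigma$, and a net point $c$ within $\eta\sigma$ of $y-C\hat x$. Then
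$$\|C(x-\hat x)-c\|_\infty\le(1+\eta)\sigma.$$
Move by $o_c-\hat x$ and stop. This takes time $O(\sigma)$ and adds drift $O(\sigma^2)$, so for small $\sigma$ the robot ends in $o_c+S_c$.

**Restrictions on a tube controller.** Suppose that a tube controller succeeds at level $\lambda$. Its stopping time satisfies $T\ge(R-1)/2\ge2$. A convex subset of $G$ lies in one pocket, so any two final positions satisfy
$$\|C(x-x')\|_\infty\le2(1+2\eta)\sigma. \tag{13}$$

For $|p|\le\lambda\sigma T$ and $\|v_0\|_\infty\le\lambda\sigma$, consider the run from $x_I$ with $w=p/T$ and $v(t)=(t/T)v_0$. Its record is
$$y(t)=C\int_0^tu+(t/T)(Cp+v_0).$$
Hence its input depends only on $Cp+v_0$, and its final position has the form
$$x(T)=p+\Xi(Cp+v_0). \tag{14}$$

**General feedback.** Let the rows of $C$ be the unit vertices $a_0,\dots,a_d$ of a regular simplex. Then $\sum_ia_i=0$ and $\langle a_i,a_j\rangle=-1/d$ for $i\ne j$. Put $s=\lambda\sigma J_d$.

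For $p=sa_i$, each entry of $Cp$ is $s$ or $-s/d$. Both values are at distance exactly $\lambda\sigma$ from $s(1-1/d)/2$. We can therefore choose $v_0$ so that $Cp+v_0$ is the same vector for all $i$. The same is true for $p=-sa_i$.

By (14), the final positions include $sa_i+\Xi_+$ and $-sa_i+\Xi_-$ for every $i$, where $\Xi_\pm$ are fixed vectors. Row $i$ of (13) gives
$$2s+\langle a_i,\Xi_+-\Xi_-\rangle\le2(1+2\eta)\sigma.$$
Averaging over $i$ yields $\lambda J_d\le1+2\eta$. For $K<J_d$ and small $\eta$, this excludes $\lambda=1/K$.

**Linear feedback.** Now $\Xi(m)=\Xi(0)-Lm$ for a matrix $L$. Apply (13) to the runs $\pm(0,v_0)$, and then to the runs $\pm(p,0)$. This gives
$$\|CL\|_{\infty\to\infty}\le\frac{1+2\eta}{\lambda},\qquad \|C(I-LC)\|_{2\to\infty}\le\frac{1+2\eta}{\lambda T}.$$
Let $C^\dagger$ be a fixed left inverse of $C$. Then $C\big(L+(I-LC)C^\dagger\big)$ is a projection of $\ell_\infty^N$ onto the range of $C$. Its norm is at most
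$$\frac{1+2\eta}{\lambda}\Big(1+\frac{\|C^\dagger\|_{\infty\to2}}T\Big).$$
Given $K<\Lambda_d$, choose $C$ so that the least norm of a projection onto its range exceeds $K$. Taking $\eta$ small and $R$ large then excludes $\lambda=1/K$. ∎

## B System models

In each model of [1] considered here, $B$ and $B_w$ have the same range, so (A3) implies (A2). We verify (A3). Write $\zeta=P\delta$. Let $\alpha:[0,1]\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ near $1$.

**Car, arm and double integrator.** For the car, take $z=(p_x,p_y)$ and assume that the speed is bounded away from zero on $D^+$. For the 14D arm, let $z$ be the joint angles. In each case $(z,\dot z)$ are local coordinates, and the input acts invertibly on $\ddot z$, uniformly on $D^+$. The linearization can therefore follow
$$\zeta(s)=\alpha(s/\tau)\big(\zeta(0)+s\dot\zeta(0)\big)$$
with an input that is linear in $\xi$ and of size $O_\tau(|\xi|)$. This path ends at $\delta=0$ and stays within $O(\tau|\xi|)$ of $[0,P\xi]$.

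**Planar quadrotor.** In the inertial frame, $\ddot z$ equals gravity plus $\mathcal T\,\mathbf e(\phi)$. Here $\mathbf e(\phi)$ is the unit thrust direction, and the inputs are the thrust $\mathcal T$ and $\ddot\phi$. Assume that $\mathcal T$ is bounded below by a positive constant on $\mathcal U$. For any planar curve $k(s)$ with bounded second derivative, the choice
$$\delta\phi=\langle k,\mathbf e'(\phi^*)\rangle,\qquad \delta\mathcal T=\mathcal T^*\langle k,\mathbf e(\phi^*)\rangle$$
uses bounded inputs and gives $\ddot\zeta=\mathcal T^*k$.

Start with
$$k_0(s)=\alpha(s/\tau)\big(\delta\phi(0)+s\,\delta\dot\phi(0)\big)\mathbf e'(\phi^*(s)).$$
This brings $\delta\phi$ and $\delta\dot\phi$ to zero, while leaving $\zeta=P\xi+O(\tau|\xi|)$ and $\dot\zeta=O(|\xi|)$.

Let $\psi_1,\psi_2\ge0$ be smooth bumps of fixed shape inside the first and last thirds of $[0,\tau]$, normalized by $\int\mathcal T^*\psi_i=1$. Put $s_i=\int s\,\mathcal T^*\psi_i$, so that $s_2-s_1\ge\tau/3$. For $k=k_0+k_1\psi_1+k_2\psi_2$, the conditions $\zeta(\tau)=\dot\zeta(\tau)=0$ determine the vectors $k_1,k_2$ linearly in $\xi$:
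$$k_1=-\frac{P\xi}{s_2-s_1}+O(|\xi|),\qquad k_2=\frac{P\xi}{s_2-s_1}+O(|\xi|).$$
The leading terms move $\zeta$ monotonically along the segment from $P\xi$ to $0$. All other terms contribute $O(\tau|\xi|)$. Taking $\tau$ small proves (A3).
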